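# Stale Data Can Stabilize Adversarial Imitation Learning: Last-Iterate Convergence from Replay Weights Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy *Adversarial Imitation Learning (AIL)* updates its reward with samples from past policies, and existing theory treats the resulting distribution shift as an error. We show that this shift can make the policies themselves converge, rather than only their average. We give nonnegative replay weights, depending only on the age of a sample, under which the last policy of unregularized tabular AIL converges to any fully supported expert. With unknown transitions and one trajectory per update, the error after $K$ updates is $\tilde O(K^{-1/2})$ for tuned step sizes and $\tilde O(K^{-1/4})$ for the standard ones. For an arbitrary expert, all but a vanishing fraction of the policies converge. At the standard step sizes, our weights reach back $\tilde O(\sqrt K)$ updates. This is necessary up to logarithms: every choice of weights on a window of length $o(\sqrt K)$ fails on a problem with two actions.

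## 1 Introduction

*Imitation Learning (IL)* seeks a good policy from expert demonstrations, without observing rewards. *Adversarial Imitation Learning (AIL)* (Ho & Ermon, 2016) alternates between fitting a reward that favors the expert and improving the policy under that reward. Off-policy methods draw the agent's samples for the reward update from a replay buffer (Kostrikov et al., 2019).

Chen et al. (2026) model the buffer by weights $\beta_1,\dots,\beta_N$ on the latest $N$ policies. For uniform weights, they prove sublinear regret over $K$ updates whenever $N=o(\sqrt K)$, and they suggest that other weights might improve their bounds. In their analysis, old samples help by being numerous and hurt by being old.

A regret bound, however, lets the errors of different policies cancel. An agent that alternately overuses and underuses an action can have small regret while its policy stays far from the expert most of the time. Fresh data does not prevent this oscillation. The usual remedies regularize the objective or change the optimizer.

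This leads us to a different question about the buffer: *can the staleness of replayed data, by itself, make the agent's current policy converge to the expert?* We show that it can. Our contributions are as follows:

1. We construct replay weights under which the algorithm of Chen et al. (2026) converges globally in the last iterate, for every fully supported expert. With tuned step sizes, the last policy attains the rate $\tilde O(K^{-1/2})$ previously known for the average policy.
2. For every expert, we show that the same weights give sublinear regret even when errors are not allowed to cancel.
3. We prove that, at the standard step sizes, no weights on a window of length $o(\sqrt K)$ achieve either property. We also show that nonincreasing weights of any length fail in the linearized dynamics.

## 2 Related Work

Guarantees for online AIL usually concern regret or a mixture of the iterates. Shani et al. (2022) obtained $\tilde O(\sqrt K)$ regret with on-policy reward updates, and Chen et al. (2026) extended this to a sliding window. Xu et al. (2024) treated general function approximation. Zhou et al. (2026) obtained faster rates for a regularized objective, again for a mixture. Chang et al. (2024) weighted the buffer so that it represents an ensemble of policies. We are not aware of an earlier last-iterate guarantee for the unregularized updates studied here. A single good policy can also be obtained without AIL, for instance by behavioral cloning (Foster et al., 2024); our subject is the behavior of the AIL iteration.

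Another line of work studies last iterates in zero-sum games. Mertikopoulos et al. (2018) explained cycling through a conserved energy, a version of which we use. Convergence can be restored by optimism (Daskalakis & Panageas, 2019), negative momentum (Gidel et al., 2019), negative step sizes (Shugart & Altschuler, 2025), or playing averaged strategies (Cai et al., 2025). Savcı (2026) proved local convergence with a running average as an anchor. We instead keep both update rules and give one player a convex combination of its past gradients. Delayed gradients are normally analyzed as a cost in such games (Adibi et al., 2023).

The closest idea comes from control theory. Abdallah et al. (1993) showed that delayed positive feedback can stabilize a linear oscillator. We show that a suitable age distribution produces this feedback in all modes of AIL at once, and that it survives nonlinearity, projection, sampling and exploration. Our proofs also use an auxiliary iterate in the manner of Mania et al. (2017), and the classical position–velocity cross term for damped oscillators.

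## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $(\kappa*f)_k=\sum_j\kappa_jf_{k-j}$ for convolution. Time intervals consist of integers. The notation $\tilde O$ hides powers of $\log K$ and polynomial factors in the problem parameters, including $1/d_{\min}$ below.

**Reinforcement learning.** We consider an episodic Markov decision process with $S$ states, $A\ge2$ actions, horizon $H$ and unknown transitions $P_h$. Vectors are indexed by the set $\mathcal X$ of triples $(h,s,a)$ that some policy can reach. The visitation distribution of a policy $\pi$ is $d^\pi_h(s,a)=\nu_h^\pi(s)\pi_h(a|s)$, where $\nu^\pi_h$ is its state distribution at step $h$.

**Adversarial imitation learning.** Let $d^E$ be the visitation distribution of the expert $\pi^E$. Let $I$ be its support and $d_{\min}$ its smallest positive entry. The expert is *fully supported* if $I=\mathcal X$, as holds for every softmax policy. Rewards lie in $\mathcal R=[0,1]^{\mathcal X}$, and $L(\pi,\mu)=\langle d^E-d^\pi,\mu\rangle$.

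**Definition 3.1 (Imitation Gap).** The imitation gap of $\pi$ is
$$\mathrm{Gap}(\pi)=\sup_{\mu\in\mathcal R}L(\pi,\mu)=\tfrac12\|d^E-d^\pi\|_1 .$$

The usual AIL regret is $\sup_\mu\sum_kL(\pi^k,\mu)$. The sum $\sum_k\mathrm{Gap}(\pi^k)$ is at least as large and permits no cancellation.

We study the algorithm of Chen et al. (2026). It starts from the uniform policy $\pi^0$ and any $\mu^0\in\mathcal R$. At iteration $k=0,\dots,K-1$, it collects $B\ge1$ trajectories from $\pi^k$. Their empirical visitation distribution $\hat d^k$ estimates $d^k=d^{\pi^k}$. Given a probability vector $\beta$, the updates are
$$\mu^{k+1}=\mathrm{Proj}_{\mathcal R}\Big\{\mu^k+\eta\sum_{j=1}^{\min(N,k+1)}\beta_j\big(\hat d^E-\hat d^{k+1-j}\big)\Big\},\tag{1}$$
$$\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\exp\{\sigma\hat Q_h^k(s,a)\}.\tag{2}$$
Here $\hat V^k_{H+1}=0$ and
$$\hat Q^k_h=\min\{\mu_h^{k+1}+b^k_h+\hat P_h\hat V^k_{h+1},\,H-h+1\},\qquad \hat V_h^k(s)=\sum_a\pi_h^k(a|s)\hat Q^k_h(s,a).$$
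The model $\hat P$ is the empirical one, and is uniform at unvisited pairs. For a triple visited $n$ times so far, we use the bonus $b_h^k=2(H-h)\sqrt{S\iota/\max(1,n)}$, where $\iota=\log(8HSABK/\delta)$.

The *standard step sizes* are $\eta=\sqrt{SA/K}$ and $\sigma=\sqrt{2\log A/(H^2K)}$. We allow both to be multiplied by a common factor in $(0,1]$.

**Remark.** Chen et al. (2026) take $\hat d^E=d^E$. Our upper bounds also allow $\hat d^E$ to be the empirical distribution of $N_E\ge K$ independent demonstrations.

## 4 Stabilizing Adversarial Imitation Learning with Replay

The updates (1) and (2) behave like an oscillator, with the log-policy as position and the reward as velocity. We first design weights that supply friction, and then show why more familiar weights do not. Longer proofs are deferred to the Appendix.

### 4.1 Last-Iterate Convergent Off-Policy AIL

Let $\Gamma=HSA\iota/d_{\min}$. Fix any $\Lambda\ge\Gamma^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

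**Definition 4.1 (Delayed Ramp Weights).** Let $\alpha=\Lambda^{-8}$, $m=\lceil1/(\Lambda\eta)\rceil$, $M=\lceil\Lambda^2/\eta\rceil$ and $N=m+M$. Set
$$\kappa_{m+i}=\frac{12\,i(M-i)^2}{M^2(M^2-1)}\quad(0\le i\le M),$$
and $\kappa_j=0$ otherwise, so that $\sum_j\kappa_j=1$. The replay weights are
$$\beta_1=\frac1{1+\alpha},\qquad\beta_{j+1}=\frac{\alpha\kappa_j}{1+\alpha}\quad(1\le j<N).$$

Most of the weight is on the newest batch. The next $m$ batches are skipped. After that, the weight *increases* with age before tapering to zero.

The following heuristic motivates this shape. One mode of the linearized algorithm obeys $\ddot z=-\omega^2(z+\alpha\,\kappa*z)$. To first order in $\alpha$, the replay force is $\alpha\,\kappa*\ddot z=\alpha\,\kappa''*z$. The corner at the foot of the ramp gives $\kappa''$ a positive point mass at a short delay $\tau$. Its force is proportional to $z(t-\tau)\approx z-\tau\dot z$, which contains friction for every $\omega\ll1/\tau$.

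For the rigorous argument, put $\gamma=\eta/(1+\alpha)$. The letter $C$ denotes a quantity in $[1,\Gamma^c]$ with $c$ absolute. It may change between occurrences and never depends on $\Lambda$. We choose $c_0$ last, so that the positive powers of $\Lambda$ that occur below dominate every $C$. Note that $\sigma/\gamma$, $\gamma/\sigma$ and $\gamma^2K$ are at most $C$. We assume $\eta\le1/\Lambda$, since otherwise Theorems 4.6 and 4.7 follow from $\mathrm{Gap}\le H$ and $\eta^2K\le SA$.

**Policy updates.** Let $\theta_k=\log(\pi^k/\pi^E)$ on $I$ and $\theta_k=0$ elsewhere. Define
$$g_k=d^E-d^k,\qquad \Phi_k=-\langle d^E,\theta_k\rangle,\qquad o_k=\sum_{i\notin I}d^k(i).$$
Thus $\Phi_k$ is the KL divergence of the expert's trajectory law relative to that of $\pi^k$. The evaluation error $e_k$ has components $\hat Q^k_h-\mu_h^{k+1}-P_h\hat V^k_{h+1}$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $d^\pi-d^E$ with $d^\pi$ supported on $I$. It annihilates constant vectors and vectors supported outside $I$.

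**Lemma 4.2.** *The iterates satisfy:*

*(a)* $\|g_k\|_1^2\le C\Phi_k$ *and* $\|\theta_k\|^2\le C\Phi_k(1+\Phi_k)$.

*(b)* $\|g_k-\Pi g_k\|\le Co_k$ *and* $\langle g_k,\Pi\theta_k\rangle\le-\Phi_k+C(1+\|\theta_k\|)o_k$.

*(c)* $\|\Pi(\theta_{k+1}-\theta_k)-\sigma\Pi(\mu^{k+1}+e_k)\|\le C\sigma^2$ *and*
$$\Phi_{k+1}-\Phi_k\le-\sigma\langle\mu^{k+1}+e_k,g_k\rangle+C\sigma^2 .$$

**Reward updates.** Let $\xi_k=\hat d^E-\hat d^k-g_k$ be the sampling error, and set $g_k=\xi_k=0$ for $k<0$. The stale part of the gradient is $w=\kappa*g$. Update (1) becomes
$$\mu^{k+1}=\mu^k+\gamma\big[g_k+\xi_k+\alpha w_k+\alpha(\kappa*\xi)_k-n_k\big],$$
where $n_k$ accounts for the projection. Its entries lie in $[-2,2]$. They are positive only where $\mu^{k+1}=1$ and negative only where $\mu^{k+1}=0$.

We add to the reward the noise that is still waiting to be replayed, and define
$$y_k=\mu^k+\alpha\gamma\sum_{j\ge1}\Big(\sum_{i\ge j}\kappa_i\Big)\xi_{k-j},\qquad p_k=\Pi y_k,\qquad z_k=\frac\gamma\sigma\Pi\theta_k .$$
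Each sampling error then enters only once:
$$y_{k+1}-y_k=\gamma\big[g_k+\alpha w_k+(1+\alpha)\xi_k-n_k\big].\tag{3}$$

**Lemma 4.3.** *With probability at least $1-\delta$, the following hold for all iterations $k$ and all intervals $J\subseteq[0,K)$, where $\ell=|J|$.*

*(a)* $0\le e_k\le2b^k$ *and* $\sum_{k<K}\langle e_k,d^k\rangle\le C\sqrt K$.

*(b)* $\|\sum_J(d^k-\hat d^k)\|+\|\sum_J\xi_k\|\le C\sqrt\ell$.

*(c) For $v\in\{y,z\}$ and every vector $v^*$,*
$$\Big|\sum_J\langle v_k-v^*,\xi_k\rangle\Big|\le C\sqrt\ell\,\Big(\gamma+\max_J\|v_k-v^*\|\Big).$$

*(d)* $\|y_k-\mu^k\|\le C\alpha\Lambda\sqrt\gamma\le\sqrt\gamma/2$ *and* $\|(\kappa*\xi)_k\|\le C\sqrt\gamma$.

The rest of the upper-bound analysis is deterministic on this event. Put $\varepsilon_k=\sqrt\gamma+\max_{i\in I}e_k(i)$. Lemmas 4.2(c) and 4.3(d) give
$$z_{k+1}-z_k=\gamma(p_{k+1}+\chi_k),\qquad\|\chi_k\|\le C\varepsilon_k.\tag{4}$$

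A *center* with margin $\rho\ge\sqrt\gamma$ is a reward $\mu^*\in[\rho,1-\rho]^{\mathcal X}$ such that $\Pi\mu^*=0$ and $\langle\mu^*,g_k\rangle\ge\rho\,o_k$ for all $k$. Its energy is
$$E_k=\tfrac12\|y_k-\mu^*\|^2+\tfrac\gamma\sigma\Phi_k .$$
Let $\sqrt\gamma\le R\le\Lambda^{1/4}$, with $R\ge1$ unless the expert is fully supported. We call $J=[k_0,k_1)\subseteq[0,K)$ *$R$-bounded* if
$$E_k\le R^2\ \text{ for }k\in J,\qquad\frac1N\sum_{k=k_0-N}^{k_0-1}\|g_k\|^2\le R^2 .$$
On such an interval, we measure the oscillation, the boundary effects and the noise by
$$\mathcal W=\gamma\sum_J(\|p_k\|^2+\Phi_k),\qquad\mathcal Z=\gamma\sum_J(\|n_k\|_1+o_k),\qquad\mathcal N=\gamma\sum_J\varepsilon_k^2 .$$
The central step shows that the stale gradients remove energy. Its constants do not depend on $R$, $\rho$ or $J$.

**Lemma 4.4.** *On an $R$-bounded interval,*
$$\gamma\sum_J\langle y_k-\mu^*,w_k\rangle\le-\frac{\mathcal W}{C\Lambda^5}+C\mathcal E,\qquad\mathcal E:=\Lambda^2R^2+R\mathcal Z+\mathcal N+\sqrt{\mathcal W\mathcal N}.$$

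**Lemma 4.5.** *On an $R$-bounded interval of length $\ell$,*
$$E_{k_1}+\frac\rho2\mathcal Z+\frac{\mathcal W}{C\Lambda^{13}}\le E_{k_0}+C\gamma^2\ell+CR\gamma\sqrt\ell-\gamma\sum_J\langle e_k,g_k\rangle+\frac C\Lambda(R^2+R\mathcal Z+\mathcal N).$$

**Main result.** Applying Lemma 4.5 to the whole run gives a guarantee for every expert.

**Theorem 4.6.** *With the weights of Definition 4.1, with probability at least $1-\delta$,*
$$\sum_{k=1}^K\mathrm{Gap}(\pi^k)^2\le\frac{\Lambda^{14}}\eta .$$
*At the standard step sizes, it follows that $\sum_{k=1}^K\mathrm{Gap}(\pi^k)\le\Lambda^7K^{3/4}$.*

Applying the lemma repeatedly, with a new center each time, gives geometric convergence down to the noise level.

**Theorem 4.7.** *Suppose that the expert is fully supported. With the weights of Definition 4.1, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\pi^k)\le\underbrace{\Lambda\exp(-\eta k/\Lambda^{15})}_{\text{damped oscillation}}+\underbrace{\Lambda^{15}\sqrt\eta}_{\text{statistical error}}\qquad\text{for all }k\le K .$$

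**Corollary 4.8.** *Take $\Lambda=\Gamma^{c_0}$ in Theorem 4.7, and let $K$ be large enough that $\Lambda^{15}\log K\le\sqrt K$. Then, simultaneously for all $k\in[K/2,K]$:*

*(a) The standard step sizes give $\mathrm{Gap}(\pi^k)=\tilde O(K^{-1/4})$, with $N=\tilde O(\sqrt K)$.*

*(b) Scaling both step sizes so that $\eta=\Lambda^{15}\log K/K$ gives $\mathrm{Gap}(\pi^k)=\tilde O(K^{-1/2})$.*

*Proof.* In both cases the first term in Theorem 4.7 is at most $\Lambda/\sqrt K$. Substituting $\eta$ into the second term gives the rates. ∎

When $N_E=K$, no algorithm improves the exponent in (b), because the two-action problem amounts to estimating the bias of a coin from $K$ tosses. Also, $d_{\min}$ need not be known asymptotically. For a fixed problem, $B$ and $\delta$, the choice $\Lambda=(\log K)^{c_0+1}$ is valid for all large $K$.

### 4.2 Limits of Short and Recency-Weighted Replay

Our weights reach far back and increase with age over part of the window. To see why, consider one state, one step and two actions. The expert is uniform and known exactly, $B=1$, and $\mu^0=(\frac12,\frac12)$.

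Write $x_k=\mu^k(1)-\mu^k(2)$ and $\theta_k=\log(\pi^k(1)/\pi^k(2))$. The updates preserve $\mu^k(1)+\mu^k(2)=1$ and become
$$x_{k+1}=\mathrm{clip}_{[-1,1]}\Big(x_k+\eta\sum_j\beta_ju_{k+1-j}\Big),\qquad\theta_{k+1}=\theta_k+\sigma x_{k+1}.\tag{5}$$
Here $u_k=\hat d^k(2)-\hat d^k(1)\in\{\pm1\}$, and $u_k=0$ for $k<0$. In this subsection and its proofs, $g_k=-\tanh(\theta_k/2)$ is the conditional mean of $u_k$, and $\xi_k=u_k-g_k$. Thus $\mathrm{Gap}(\pi^k)=|g_k|/2$.

**Theorem 4.9.** *There is an absolute constant $c>0$ with the following property. At the standard step sizes, for every $N\le c\sqrt K$ and every probability vector $(\beta_1,\dots,\beta_N)$, with probability at least $1/2$,*
$$\sum_{K/2\le k\le K}\mathrm{Gap}(\pi^k)\ge cK .$$

This covers on-policy AIL and every fixed window for which Chen et al. (2026) prove sublinear regret. Together with Corollary 4.8(a), it shows that the shortest stabilizing window at their step sizes has length $\tilde\Theta(\sqrt K)$.

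For nonincreasing weights of arbitrary length, we analyze the linearization of (5) at the expert. This drops the clipping, sets $g_k=-\theta_k/2$, and takes the $\xi_k$ to be uncorrelated with mean zero and variance one.

**Proposition 4.10.** *If $\beta_1\ge\dots\ge\beta_N$, then for all $\eta,\sigma>0$ the linearized dynamics satisfy $\lim_{k\to\infty}\mathbb E[g_k^2]\ge1$. The limit may be infinite.*

In the linearization, uniform and exponentially decaying buffers therefore leave the policy at least as noisy as a single sampled action, however small the step sizes are.

## 5 Conclusion

We showed that the age distribution of replayed data can turn average convergence into last-iterate convergence in AIL. At the standard step sizes, this requires a window of order at least $\sqrt K$, which is where the existing regret bound stops being sublinear.

Several questions remain. Our polynomial constants are large and we report no experiments, so the weights should not be read as a practical tuning rule. The guarantee for every late iterate assumes a fully supported expert. Theorem 4.9 concerns the standard step sizes, and Proposition 4.10 concerns only the linearized dynamics. A characterization of all stabilizing weights for the nonlinear algorithm remains open.

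## Appendix A: Proofs of the Results in Section 4

### A.1 Proof of Lemma 4.2

(a) Pinsker's inequality, applied at each step $h$, gives $\|g_k\|_1\le H\sqrt{2\Phi_k}$. Next, $\sum_Id^E(i)e^{\theta_k(i)}\le H=\sum_Id^E(i)$. Since $e^t-1-t\ge\frac13\min(t^2,|t|)$,
$$\Phi_k\ge\sum_Id^E(i)\big(e^{\theta_k(i)}-1-\theta_k(i)\big)\ge\frac{d_{\min}}3\sum_I\min\big(\theta_k(i)^2,|\theta_k(i)|\big).$$
This gives the second bound.

(b) Let $\tilde\pi$ follow $\pi^k$, but redraw from the expert whenever the selected triple is outside $I$. Then $d^{\tilde\pi}$ is supported on $I$. The two trajectories can be coupled to agree with probability at least $1-o_k$. Hence $\|d^k-d^{\tilde\pi}\|_1\le2Ho_k$, which proves the first bound.

Using $\log t\le t-1$,
$$-\langle d^k,\theta_k\rangle\le\sum_{(h,s,a)\in I}\nu_h^{\pi^k}(s)\big(\pi^E_h(a|s)-\pi_h^k(a|s)\big)\le o_k .$$
Thus $\langle g_k,\theta_k\rangle\le-\Phi_k+o_k$. Subtracting $\langle g_k-\Pi g_k,\theta_k\rangle$ proves the second bound.

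(c) By Hoeffding's lemma, each coordinate of $\theta_{k+1}-\theta_k$ in $I$ is within $\sigma^2H^2/8$ of $\sigma(\hat Q^k-\hat V^k)$. Moreover,
$$\hat Q^k_h-\hat V^k_h=(\mu^{k+1}+e_k)_h+(P_h\hat V^k_{h+1}-\hat V^k_h).$$
By telescoping, the last bracket has the same inner product with every visitation distribution. It is therefore orthogonal to $g_k$ and annihilated by $\Pi$, which gives the first claim. Since $\langle d^k,\hat Q^k-\hat V^k\rangle=0$, we also obtain $\langle d^E,\hat Q^k-\hat V^k\rangle=\langle g_k,\mu^{k+1}+e_k\rangle$. This gives the second. ∎

### A.2 Proof of Lemma 4.3

We allot failure probability $\delta/8$ to each family of concentration bounds below.

(a) The empirical distribution of $n$ independent samples on $S$ points has $\ell_1$ error at least $t$ with probability at most $2^Se^{-nt^2/2}$ (Weissman et al., 2003). A union bound over triples and over $n\le BK$ gives $|(\hat P_h-P_h)\hat V^k_{h+1}|\le b_h^k$. Since $\mu^{k+1}_h+P_h\hat V^k_{h+1}\le H-h+1$, we get $0\le e_k\le2b^k$.

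Next, $b^k(i)\le C/\sqrt{\max(1,\sum_{j<k}\hat d^j(i))}$, and this upper bound is determined before batch $k$. In its sum against $d^k$, Azuma's inequality lets us replace $d^k$ by $\hat d^k$ at a cost of $C\sqrt K$. We finish with the elementary bound $\sum_{k<K}t_k/\sqrt{\max(1,\sum_{j<k}t_j)}\le3\sqrt K$, valid for $t_k\in[0,1]$.

(b) Apply Azuma's inequality to each coordinate and interval. Hoeffding's inequality gives $\|\hat d^E-d^E\|\le C/\sqrt K$, and $\ell/\sqrt K\le\sqrt\ell$.

(c) Let $k_0=\min J$. The vector $v_k$ is determined before batch $k$, and $\|v_k-v_{k_0}\|\le C\gamma K$ always holds. For each $J$ and each of the $O(\log(CK))$ dyadic levels $r=2^j\gamma$, apply Azuma's inequality to
$$\sum_J\mathbf 1\{\|v_k-v_{k_0}\|\le r\}\,\langle v_k-v_{k_0},\,d^k-\hat d^k\rangle .$$
All these sums are at most $Cr\sqrt\ell$ in absolute value. Choose the smallest level at which every indicator equals one, and add the contribution of $\hat d^E-d^E$. This proves the claim for $v^*=v_{k_0}$. Part (b) extends it to every $v^*$.

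(d) Summation by parts and (b) give $\|(f*\xi)_k\|\le C\sqrt N\sum_j|f_j-f_{j-1}|$ for every kernel $f$ supported in $[0,N]$. The kernel defining $y_k-\mu^k$ has total variation $2\alpha\gamma$, and $\kappa$ has total variation at most $C/N$. Finally, $N$ is within an absolute factor of $\Lambda^2/\gamma$. ∎

### A.3 Proof of Lemma 4.4

Let $J'=[k_0+N,k_1)$, which may be empty. Write
$$|f|^2=\gamma\sum_J\|f_k\|^2,\qquad[f,f']=\gamma\sum_{J'}\langle f_k,f'_k\rangle .$$
For a kernel $\lambda$ supported in $[0,N]$, we repeatedly use
$$\big|[f,\lambda*f']\big|\le\|\lambda\|_1\min\Big\{|f|\,|f'|,\ \max_J\|f_k\|\cdot\gamma\sum_J\|f'_k\|\Big\}.\tag{6}$$
Lemma 4.2(a), $R$-boundedness, Jensen's inequality and $\kappa_j\le C/N$ give, on $J$,
$$\|y_k-\mu^*\|+\|p_k\|+\|w_k\|\le CR,\qquad\|z_k\|\le C\Lambda^{1/4}R,\qquad\|\theta_k\|\le C\sqrt\Lambda .$$
The bounds on $p$ and $z$ extend to $k_1$, since their increments are at most $C\gamma$. The same facts give
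$$|p|^2+|g|^2\le C\mathcal W,\qquad|z|^2\le C\sqrt\Lambda\,\mathcal W,\qquad|w|^2\le C(\mathcal W+\Lambda^2R^2).$$

The first $N$ terms of the sum in the lemma contribute at most $C\Lambda^2R^2$. On $J'$, the component $w-\Pi w$ contributes at most $CR\mathcal Z$, by Lemma 4.2(b) and (6). Since $\Pi\mu^*=0$, it remains to bound $[p,w]$.

**Step 1: two summations by parts.** Put $\lambda_*=\gamma^{-2}\kappa_{m+1}$. Let $\lambda_j=\gamma^{-2}(\kappa_{j+1}-2\kappa_j+\kappa_{j-1})$ for $j>m$, and $\lambda_j=0$ otherwise. The second difference of $i(M-i)^2$ is $6i-4M$. After extension by zero, its second difference at $i=M$ is $M-1$. Hence
$$\frac1{C\Lambda^4}\le\lambda_*\le\frac C{\Lambda^4},\qquad\|\lambda\|_1\le\frac C{\Lambda^4},\qquad\sum_j|\lambda_j-\lambda_{j-1}|\le\frac{C\gamma}{\Lambda^6}.\tag{7}$$
By (3) and (4), for $i\ge1$,
$$\Pi g_i=\frac{z_{i+1}-2z_i+z_{i-1}}{\gamma^2}-\frac{\chi_i-\chi_{i-1}}\gamma-\Pi\big(\alpha w_i+(1+\alpha)\xi_i-n_i\big).$$
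Convolving with $\kappa$ gives, for $k\in J'$,
$$\Pi w_k=\lambda_*z_{k-m}+(\lambda*z)_k-\frac1\gamma\sum_j(\kappa_j-\kappa_{j-1})\chi_{k-j}-\Pi\big(\kappa*(\alpha w+(1+\alpha)\xi-n)\big)_k.\tag{8}$$
We have $\gamma^{-1}\sum_j|\kappa_j-\kappa_{j-1}|\le C$. By (6) and Lemma 4.3(d), the last two terms of (8) contribute at most $C\alpha\mathcal W+C\mathcal E$ to $[p,w]$.

**Step 2: the smooth part is small.** Let $f=\lambda*z$. By (3) and (4),
$$\|\gamma p_k-(z_{k+1}-z_k)\|\le C\gamma\varepsilon_k.\tag{9}$$
Therefore $[p,f]\le\sum_{J'}\langle z_{k+1}-z_k,f_k\rangle+C\Lambda^{-4}|z|\sqrt{\mathcal N}$. Sum by parts once more. The boundary terms are at most $CR^2$. By (7), the remaining sum of $-\langle z_k,f_k-f_{k-1}\rangle$ is at most $C\Lambda^{-6}|z|^2$. Thus
$$[p,\lambda*z]\le C\Lambda^{-11/2}\mathcal W+C\mathcal E .$$

**Step 3: the corner gives friction.** Let $\tau=\gamma m$, which lies between $1/(2\Lambda)$ and $2/\Lambda$. By (4),
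$$z_{k-m}=z_k-\tau p_k+r_k,\qquad r_k=\gamma\sum_{i=k-m}^{k-1}(p_k-p_{i+1}-\chi_i).$$
Equation (3), Lemma 4.3(b) and $\gamma\sqrt m\le\sqrt\gamma$ imply
$$\|r_k\|\le\frac Cm\sum_{i=k-m}^{k-1}\Big(\tau^2\|g_i\|+\tau^2\|w_i\|+\|n_i\|+\varepsilon_i\Big).$$
Hence (6) gives $[p,r]\le C\Lambda^{-2}\mathcal W+C\mathcal E$. Next, (9) and $2\langle z_{k+1}-z_k,z_k\rangle\le\|z_{k+1}\|^2-\|z_k\|^2$ give
$$[p,z]\le\tfrac12\|z_{k_1}\|^2+C|z|\sqrt{\mathcal N}\le C\sqrt\Lambda\,\mathcal E .$$
Also $[p,p]\ge|p|^2-C\Lambda^2R^2$. Multiplying by $\lambda_*$ and adding the contributions from Steps 1 and 2, we obtain
$$[p,w]\le-\frac{|p|^2}{C\Lambda^5}+C\Lambda^{-11/2}\mathcal W+C\mathcal E.\tag{10}$$

**Step 4: velocity controls position.** Equations (3) and (4) give
$$\langle p_{k+1},z_{k+1}\rangle-\langle p_k,z_k\rangle=\gamma\langle p_{k+1},p_{k+1}+\chi_k\rangle+\gamma\langle g_k+\alpha w_k+(1+\alpha)\xi_k-n_k,\,z_k\rangle .$$
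We sum over $J$ and bound each term.

- The left side telescopes and has absolute value at most $C\Lambda^{1/4}R^2$.
- The first term on the right sums to at most $C(|p|^2+\mathcal N)$.
- By Lemma 4.2(b), the $g$ term sums to at most $-\frac\gamma C\sum_J\Phi_k+C\sqrt\Lambda R\mathcal Z$. Here we use that either $R\ge1$ or every $o_k$ vanishes.
- The $w$ term is at most $\alpha|w||z|\le C\alpha\Lambda^{1/4}(\mathcal W+\Lambda^2R^2)$.
- The $\xi$ term is at most $C\Lambda^{1/4}R\sqrt{\mathcal N}$, by Lemma 4.3(c) and $\gamma^2\ell\le\mathcal N$.
- The $n$ term is at most $C\Lambda^{1/4}R\mathcal Z$.

Rearranging and absorbing the small multiple of $\mathcal W$ gives $\mathcal W\le C|p|^2+C\sqrt\Lambda\,\mathcal E$. Substitute this into (10). The term $C\Lambda^{-11/2}\mathcal W$ is absorbed by $-\mathcal W/(C\Lambda^5)$, which proves the lemma. ∎

### A.4 Proof of Lemma 4.5

By (3) and Lemma 4.2(c),
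$$\begin{aligned}E_{k+1}-E_k\le{}&-\gamma\langle\mu^*,g_k\rangle-\gamma\langle y_k-\mu^*,n_k\rangle+\gamma\langle y_k-\mu^{k+1},g_k\rangle-\gamma\langle e_k,g_k\rangle\\&+\alpha\gamma\langle y_k-\mu^*,w_k\rangle+(1+\alpha)\gamma\langle y_k-\mu^*,\xi_k\rangle+C\gamma^2.\end{aligned}$$
The signs of $n_k$ imply $\langle\mu^{k+1}-\mu^*,n_k\rangle\ge\rho\|n_k\|_1$. Lemma 4.3(d) and $\|\mu^{k+1}-\mu^k\|\le C\gamma$ then give $\langle y_k-\mu^*,n_k\rangle\ge\frac\rho2\|n_k\|_1-C\gamma$. So the first two terms sum to at most $-\frac\rho2\mathcal Z+C\gamma^2\ell$.

The third term sums to at most $C\alpha\Lambda\sqrt{\mathcal W\mathcal N}+C\gamma^2\ell$, by Lemma 4.3(d). The $\xi$ term sums to at most $CR\gamma\sqrt\ell$, by Lemma 4.3(c). Apply Lemma 4.4 to the $w$ term. Young's inequality absorbs $C\Lambda\sqrt{\mathcal W\mathcal N}$ into half of $\mathcal W/(C\Lambda^5)$, at a cost of $C\Lambda^7\mathcal N$. Substituting $\alpha=\Lambda^{-8}$ finishes the proof. ∎

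### A.5 Proof of Theorem 4.6

Take $\mu^*=1/2$ on $I$ and $\mu^*=1/4$ elsewhere. Then $\Pi\mu^*=0$ and $\langle\mu^*,g_k\rangle=o_k/4$, so this is a center with margin $1/4$. Since $\Phi_0\le H\log A$, we have $E_0\le C$.

We first bound $\mathcal N$ on $J=[0,k_1)$. Sum (3), and use Lemma 4.3(b), $\|y_k\|\le C$ and $\sqrt K\le C/\gamma$. For $i\in I$ and $k\le k_1$, this gives
$$\sum_{j<k}\hat d^j(i)\ge k(d_{\min}-\alpha)-C(1+\mathcal Z)/\gamma .$$
Thus every triple in $I$ has at least $kd_{\min}/4$ visits once $k\ge C(1+\mathcal Z)/\gamma$. Lemma 4.3(a) yields
$$\varepsilon_k^2\le C\gamma\qquad\text{for }C(1+\mathcal Z)/\gamma\le k<k_1.\tag{11}$$
Since $\varepsilon_k\le C$ always, we obtain $\mathcal N\le C(1+\mathcal Z)$.

Now suppose that $J$ is $R$-bounded, with $1\le R\le\Lambda^{1/4}$. Lemma 4.3(a) gives $-\gamma\sum_J\langle e_k,g_k\rangle\le C\gamma\sqrt K\le C$. In Lemma 4.5, we can absorb the multiples of $\mathcal Z$ on the right, so that
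$$E_{k_1}+\frac{\mathcal Z}{16}+\frac{\mathcal W}{C\Lambda^{13}}\le C_1R .$$
Here $C_1$ is a constant of type $C$ that does not depend on $R$, and we may assume $C_1^2\ge E_0$. Choose $R=C_1$. Induction on $k_1$ shows that $[0,K)$ is $R$-bounded. Over the whole run, therefore,
$$\max_{k\le K}E_k\le C,\qquad\mathcal Z\le C,\qquad\mathcal W\le C\Lambda^{13}.\tag{12}$$
The first claim follows from $\mathrm{Gap}(\pi^k)^2\le C\Phi_k$. The second follows by Cauchy–Schwarz. ∎

### A.6 Proof of Theorem 4.7

With full support, $o_k=0$ and $\Pi g_k=g_k$. By (11) and (12), there is $k_*\le C/\gamma$ such that $\|e_k\|^2+\varepsilon_k^2\le C\gamma$ for $k_*\le k<K$. Define
$$a_k^2=\|p_k\|^2+\Phi_k+\frac1N\sum_{j=k-N}^{k-1}\|g_j\|^2,\qquad r_*=\Lambda^{14}\sqrt\gamma,\qquad\ell_*=\lceil\Lambda^{14}/\gamma\rceil .$$
By (12), $a_k\le C_2$ for all $k\le K$. We may assume $r_*\le C_2$, since otherwise the theorem is immediate.

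**Claim.** Suppose $k_*\le k_0\le K$ and $a_{k_0}\le r$, where $r\in[r_*,C_2]$. Then $\Phi_k\le Cr^2$ for $k_0\le k\le\min(k_0+\ell_*,K)$. If $k_0+\ell_*\le K$, then some $k\in[k_0+N,k_0+\ell_*)$ has $a_k\le r/2$.

To prove the claim, we choose a center near the current reward:
$$\mu^*=\tfrac12\mathbf 1+\frac{y_{k_0}-p_{k_0}-\frac12\mathbf 1}{1+8r}.$$
We have $\Pi\mu^*=0$, and hence $\langle\mu^*,g_k\rangle=0$. The entries of $y_{k_0}-p_{k_0}$ lie in $[-2r,1+2r]$. Thus $\mu^*$ is a center with margin $\rho=2r/(1+8r)\ge r/C\ge\sqrt\gamma$.

Also $\|y_{k_0}-\mu^*\|\le Cr$. We can therefore take $R=C_3r\le\Lambda^{1/4}$ with $E_{k_0}\le R^2/2$.

Consider an $R$-bounded interval $[k_0,k_1)$ of length $\ell\le\ell_*$. On it, $\gamma^2\ell\le\mathcal N\le Cr^2/\Lambda^{14}$ and $\gamma|\sum_J\langle e_k,g_k\rangle|\le C\sqrt{\mathcal W\mathcal N}$. Young's inequality absorbs the latter into half of $\mathcal W/(C\Lambda^{13})$, at a cost of $C\Lambda^{13}\mathcal N\le Cr^2/\Lambda$. Since $CR/\Lambda\le\rho/2$, Lemma 4.5 gives
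$$E_{k_1}+\frac{\mathcal W}{C\Lambda^{13}}\le\frac{R^2}2+\frac{CR^2}\Lambda\le R^2 .$$
Induction on $k_1$ proves the first assertion. For the second,
$$\gamma\sum_{k=k_0+N}^{k_0+\ell_*-1}a_k^2\le C\mathcal W\le C\Lambda^{13}r^2,\qquad\gamma(\ell_*-N)\ge\Lambda^{14}/2 .$$
So one of these indices has $a_k^2\le Cr^2/\Lambda\le r^2/4$. This proves the claim.

Apply the claim successively from $k_*$, with radii $\max(2^{-j}C_2,r_*)$. Consecutive starting times are at most $\ell_*$ apart, and $k_*\le\ell_*$. Hence
$$\mathrm{Gap}(\pi^k)\le C\sqrt{\Phi_k}\le C\big(2^{-k/\ell_*}+r_*\big)\qquad(k\le K).$$
The theorem follows because $\ell_*\le4\Lambda^{14}/\eta$ and $C\le\Lambda$. ∎

### A.7 Proof of Theorem 4.9

In this proof, $C$ denotes absolute constants and all auxiliary notation is local. Fix a small absolute $\epsilon>0$. We then take $\nu=N/\sqrt K$ sufficiently small. This also makes $K$ large, since $\nu\ge K^{-1/2}$.

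For $j\ge1$, let $t_j=\sum_{i>j}\beta_i$, and let $\bar t=\sum_{j\ge1}t_j\le N$. Define
$$q_k=\sum_{j\ge1}t_ju_{k-j},\qquad y_k=x_k+\eta q_k,\qquad E_k=\frac{y_k^2}2+\frac{2\eta}\sigma\log\cosh\frac{\theta_k}2 .$$
We always have $|y_k-x_k|\le2\nu$, $|E_{k+1}-E_k|\le C\nu$ and $|g_k-g_{k-1}|\le\sigma|x_k|/2$.

If $E_k\le\epsilon$, then $|g_k|\le1/4$ and no clipping occurs, so $y_{k+1}=y_k+\eta u_k$. Convexity of $\log\cosh$ and $\eta^2=2/K$ then give
$$E_{k+1}-E_k\ge\eta y_ku_k+\frac{\eta^2}2-\eta g_kx_{k+1}\ge\eta y_k\xi_k+\frac1{2K}+\frac2Kg_kq_k.\tag{13}$$

Let $\mathcal M_k=\eta\sum_{j<k}y_j\xi_j\mathbf 1\{E_j\le\epsilon\}$ and $\Xi_{k,i}=\sum_{j\ge i}t_j\xi_{k-j}$. Note that $\mathbb E\,\Xi_{k,i}^2\le\bar t$. By the Markov and Doob inequalities, the following hold together with probability at least $3/4$:

- $\sum_{i=1}^N(\sum_{k=1}^K\Xi_{k,i}^2)^{1/2}\le CN\sqrt{K\bar t}$ and $\sum_{k=1}^K\Xi_{k,1}^2\le CK\bar t$.
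- All partial sums of $g_k\xi_k$ and of $\theta_k\xi_k\mathbf 1\{E_k\le\epsilon\}$ are at most $C\sqrt K$ in absolute value.
- $\max_k|\mathcal M_k|\le C\sqrt\epsilon$.

**Step 1: there is almost no damping near the expert.** Suppose that $E_k\le\epsilon$ throughout $[a,b]\subseteq[K/2,K]$. We show that
$$E_b-E_a\ge\frac{b-a}{2K}+\mathcal M_b-\mathcal M_a-C\nu.\tag{14}$$
Put $G=\sum_{k=a}^{b-1}g_k^2$ and $X=\sum_{k=a-N}^bx_k^2$. Sum the identity
$$y_{k+1}\theta_{k+1}-y_k\theta_k=\sigma y_{k+1}x_{k+1}+\eta\theta_ku_k .$$
Since $|\theta_k|\le3|g_k|$ on this interval, we get $\sum_{k=a+1}^by_kx_k\le C(G+\sqrt K)$. Also
$$\eta^2\sum_{k=a+1}^bq_k^2\le C\eta^2\big(\bar t^2(G+N)+K\bar t\big)\le C(G+\sqrt K).$$
Using $x^2\le2xy+(y-x)^2$, and $|x_k|\le1$ for the first $N+1$ terms of $X$, we obtain $X\le C(G+\sqrt K)$.

Now decompose
$$g_kq_k=\sum_jt_jg_kg_{k-j}+\sum_jt_jg_{k-j}\xi_{k-j}+\sum_{i=1}^N(g_{k-i+1}-g_{k-i})\,\Xi_{k,i},$$
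and sum over $k\in[a,b)$. We bound the three parts from below.

- Since $\sum_k(g_k-g_{k-j})^2\le C\nu^2X$, the first part is at least $\bar t(G/2-C\nu^2X)$.
- The second part is at least $-C\bar t\sqrt K\ge-C\nu K$.
- By Cauchy–Schwarz, the third part is at least $-C\sigma N\sqrt{XK\bar t}\ge-C\nu(\bar tX+K)$.

For small $\nu$, the bound on $X$ now gives $\sum_kg_kq_k\ge-C\nu K$. Summing (13) proves (14).

**Step 2: the energy rises and stays up.** If $E_k\le\epsilon$ throughout $[K/2,3K/4]$, then (14) gives $\epsilon\ge1/8-C\sqrt\epsilon-C\nu$. This is impossible for small $\epsilon$ and $\nu$. Let $T$ be the first time $k\ge K/2$ with $E_k>\epsilon$, capped at $\lfloor3K/4\rfloor$. On our event, $E_T>\epsilon$.

By Doob's inequality, there is $c_1=c_1(\epsilon)\in(0,1/4]$ such that, with probability at least $3/4$, $|\mathcal M_k-\mathcal M_T|\le\epsilon/8$ throughout $[T,T+c_1K]$. We work on the intersection of the two events, which has probability at least $1/2$.

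Suppose that $E_b<\epsilon/2$ for some $b$ in this interval. Let $a-1$ be the last earlier time with energy above $\epsilon$. Then $E_a\ge\epsilon-C\nu$, and (14) gives $E_b\ge3\epsilon/4-C\nu$, a contradiction. Hence $E_k\ge\epsilon/2$ throughout $[T,T+c_1K]$.

**Step 3: energy forces an imitation gap.** For small $\epsilon$ and $\nu\le\epsilon$, the inequality $E_k\ge\epsilon/2$ implies $|\theta_k|\ge\epsilon$ or $|x_k|\ge\epsilon$. Divide the interval into blocks of length $\lfloor\epsilon/(2\eta)\rfloor$. In each block, either $|\theta_k|\ge\epsilon$ throughout, or $x_k$ has constant sign and $|x_k|\ge\epsilon/2$ throughout. In the latter case, $\theta_k$ moves monotonically by at least $\sigma\epsilon/2$ per step.

In both cases, $|\theta_k|\ge\epsilon^2/C$ on at least half of the block. Summing $|g_k|/2$ over the blocks proves the theorem. ∎

### A.8 Proof of Proposition 4.10

With $c=\eta\sigma/2$, the linearized recursion is
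$$g_{k+1}-2g_k+g_{k-1}=-c\sum_j\beta_j(g+\xi)_{k+1-j}.$$
Define $f_k=0$ for $k\le0$ and $f_1=1$. For $k\ge1$, set
$$f_{k+1}-2f_k+f_{k-1}=-s_k,\qquad s_k=c\sum_j\beta_jf_{k+1-j}.$$
Then $g_k=-\sum_{i=1}^ks_i\xi_{k-i}$, so $\mathbb E[g_k^2]$ increases to $\sum_is_i^2$. We may assume that this sum is finite.

Write $\mathsf b(t)=\sum_j\beta_jt^j$ and $\mathsf q(t)=(1-t)^2+c\,\mathsf b(t)$. The generating functions of $s$ and $f$ are $c\,\mathsf b/\mathsf q$ and $t/\mathsf q$. The polynomials $\mathsf b$ and $\mathsf q$ are coprime because $\mathsf b(1)=1$. Square summability of $s$ therefore implies that $\mathsf q$ has no zero in the closed unit disc. Hence $f$ decays geometrically.

Let $v_k=f_k-f_{k-1}$. Since $v_1=1$ and $v_{k+1}-v_k=-s_k$, summation by parts gives
$$\frac12\sum_{k\ge1}s_k^2-\frac12=\sum_{k\ge1}(v_{k+1}-v_k)v_{k+1}=\sum_{k\ge1}f_k(s_k-s_{k-1}),$$
where $s_0=0$. With $\beta_{N+1}=0$, the last sum equals
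$$c\sum_{j=1}^N(\beta_j-\beta_{j+1})\sum_k\big(f_k^2-f_kf_{k-j}\big).$$
Each inner sum is nonnegative by Cauchy–Schwarz, and each coefficient is nonnegative by assumption. Thus $\sum_ks_k^2\ge1$. ∎
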